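# A Localized Two-Step Proximal Method for Monotone Equilibrium Problems in Gromov Hyperbolic Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many sections $F(x,\cdot)$ of a monotone bifunction with Lipschitz-type constant $L$ must be examined to reach dual gap $\varepsilon$ on a convex set of diameter $D$. The two-step proximal method uses $O(1+LD^2/\varepsilon)$ sections in every Hadamard space, and this order is optimal in Hilbert space. We show that in a $\delta$-hyperbolic Hadamard space a localized version of the method uses $O(1+L\delta^2/\varepsilon)$ sections, up to logarithmic factors. The same holds in products of a fixed number of such spaces, which covers saddle point problems on them. On metric trees the bound is polylogarithmic. For curvature at most $-\kappa^2$, the worst-case complexity of deterministic methods is $1+L\min\{D,1/\kappa\}^2/\varepsilon$, up to factors logarithmic in $\kappa D$. The lower bound holds in real hyperbolic spaces of large dimension. Monotonicity cannot be replaced by pseudo-monotonicity, even on a tree.

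*Keywords*—Hadamard space; Gromov hyperbolicity; equilibrium problem; monotonicity; two-step proximal algorithm; oracle complexity

## I. INTRODUCTION

Ky Fan's equilibrium problem is a common framework for variational inequalities, saddle points and Nash equilibria. Many methods for it descend from those of Korpelevich [2] and Popov [3]. Popov's scheme was adapted to bifunctions in [4], and equilibrium problems on Hadamard manifolds and spaces were studied in [5, 6]. Vedel, Semenov and Golubeva [1] carried the two-step proximal method over to Hadamard spaces and proved its $\Delta$-convergence. Each iteration of their method uses one new *section* $F(x,\cdot)$ of the bifunction. Their work leaves open how many sections are needed, and how this number depends on the geometry.

For monotone problems in Hilbert space the answer has order $LD^2/\varepsilon$ [7–9]. Here $L$ is the Lipschitz constant, $D$ is the diameter of the feasible set, and $\varepsilon$ is the required gap. The first bounds on manifolds were larger by factors that grow with the curvature [10–12]. Roux, Martínez-Rubio and Pokutta [13] removed these factors, up to logarithms, for saddle point problems on Hadamard manifolds. The flat bound has thus served as the benchmark, the more so because negative curvature obstructs the acceleration of gradient methods [14, 15]. However, the flat lower bounds rest on bilinear functions, which have no counterpart in hyperbolic space.

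In this paper we show that negative curvature makes monotone equilibrium problems easier than flat ones. If geodesic triangles are $\delta$-slim, then $D$ can be replaced by $\delta$, up to logarithmic factors (Theorem 1). This remains true in a product of a fixed number of such spaces, and also when all convex subproblems are counted along with the sections. For curvature at most $-\kappa^2$ and small $\varepsilon$, the saving is a factor $(\kappa D)^2$, up to logarithms.

We also prove two lower bounds for deterministic methods. In real hyperbolic spaces of large dimension, the remaining cost $L\min\{D,1/\kappa\}^2/\varepsilon$ is unavoidable (Theorem 2). For pseudo-monotone bifunctions the cost is at least of order $LD^2/\varepsilon$, even on trees (Theorem 3).

Closest in spirit is the work of Criscitiello and Kim [16]. For the special class of horospherically convex functions on hyperbolic space, they confine a minimizer to a ball of bounded radius with logarithmically many queries. Reductions of Riemannian minimization to problems on balls appear in [17]. We also borrow level sets of cutting models from bundle methods [18], accuracy certificates from [19], and the resisting oracle from [8]. The hard instance in Theorem 2 is built on the classical game of naming the larger number, whose role in online learning is studied in [20].

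## II. PRELIMINARIES AND AUXILIARIES

The standard facts below can be found in [21, 22].

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. We write $[\xi,\eta]$ for a geodesic segment, $t\xi\oplus(1-t)\eta$ for its point at distance $t\,d(\xi,\eta)$ from $\eta$, and $B(p,r)$ for a closed ball. A product $X_1\times\dots\times X_N$ of Hadamard spaces with $d^2=\sum d_i^2$ is a Hadamard space, and $\oplus$ acts coordinatewise in it. We put $\log^+t=\max\{0,\log t\}$.

**Definition 1.** A Hadamard space is *$\delta$-hyperbolic*, where $\delta\ge0$, if every point on a side of a geodesic triangle is within distance $\delta$ of one of the other two sides.

Metric trees are $0$-hyperbolic. Every CAT$(-\kappa^2)$ space is $(1/\kappa)$-hyperbolic, whatever its dimension.

**Lemma 1** ([21]). *Let $K$ be a nonempty bounded closed convex set, and let $g_0:K\to\mathbb R$ be convex and lower semicontinuous. Then $g_0$ attains its minimum on $K$. Let $g=g_0+\frac\mu2d^2(\cdot,a)$ with $\mu\ge0$, and let $\lambda>0$. Then $g+\frac1{2\lambda}d^2(\cdot,x)$ has a unique minimizer $x^+$ on $K$, and*

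$$2\lambda\big(g(x^+)-g(u)\big)\le d^2(x,u)-d^2(x,x^+)-(1+\lambda\mu)d^2(x^+,u)\quad\forall u\in K.$$

The next lemma is a constructive minimax theorem for two functions.

**Lemma 2.** *Let $K$ be as in Lemma 1, and let $\Delta>0$. Let $f,g:K\to\mathbb R$ be convex and lower semicontinuous, with $\sup(f-g)-\inf(f-g)\le\Omega$. Put $h_\theta=(1-\theta)f+\theta g$. After minimizing at most $3+\log_2^+(8\Omega/\Delta)$ of the functions $h_\theta$ to accuracy $\Delta/24$, one obtains either*

- *a number $\theta\in[0,1]$ with $h_\theta\ge-\Delta/2$ on $K$, or*
- *a point $z\in K$ with $f(z)\le-\Delta/3$ and $g(z)\le-\Delta/3$.*

*Proof.* Let $z_\theta$ be the approximate minimizer of $h_\theta$. If $h_\theta(z_\theta)\ge-11\Delta/24$, we have the first outcome. If $f(z_\theta),g(z_\theta)\le-\Delta/3$, we have the second. Suppose that neither happens for any tested $\theta$.

Then $f(z_\theta)\ne g(z_\theta)$ for each tested $\theta$. Moreover, $g>f$ at $z_0$ and $g<f$ at $z_1$, so $|f-g|\le\Omega$ on $K$. Bisection gives $\alpha<\beta$ with $\beta-\alpha\le\Delta/(8\Omega)$ such that $g>f$ at $z_\alpha$ and $g<f$ at $z_\beta$. At both points $h_\alpha<-11\Delta/24+\Delta/8=-\Delta/3$.

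Choose $s\in(0,1)$ with
$$sf(z_\alpha)+(1-s)f(z_\beta)=sg(z_\alpha)+(1-s)g(z_\beta).$$
This common value equals $sh_\alpha(z_\alpha)+(1-s)h_\alpha(z_\beta)<-\Delta/3$. By convexity, $z=sz_\alpha\oplus(1-s)z_\beta$ gives the second outcome. ∎

## III. EQUILIBRIUM PROBLEM IN HYPERBOLIC HADAMARD SPACES

Let $X=X_1\times\dots\times X_N$, where each $X_i$ is a $\delta$-hyperbolic Hadamard space. The basic case is $N=1$. Let $C\subseteq X$ be a nonempty closed convex set of diameter at most $D$, and let $F:C\times C\to\mathbb R$. We seek $x\in C$ with

$$F(x,y)\ge0\quad\forall y\in C.\tag{1}$$

The bifunction is subject to the following conditions, for all $x,y,z\in C$:

A1) $F(x,x)=0$;

A2) $F(x,\cdot)$ is convex and lower semicontinuous;

A3) $F(x,y)+F(y,x)\le0$ (monotonicity);

A4) $F(x,y)\le F(x,z)+F(z,y)+L\big(d^2(x,z)+d^2(z,y)\big)$, where $L>0$.

Condition A4 is the Lipschitz-type condition of [1], with $L$ the larger of its two constants. Accuracy is measured by the dual gap

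$$\operatorname{Gap}(x)=\sup_{y\in C}F(y,x)\ge0.$$

The gap vanishes exactly at the solutions of (1). A solution has zero gap by A3. Conversely, let $\operatorname{Gap}(x)=0$ and $y_t=ty\oplus(1-t)x$. Then
$$0=F(y_t,y_t)\le F(y_t,x)+F(x,y_t)+2Lt^2D^2\le tF(x,y)+2Lt^2D^2,$$
and letting $t\to0$ gives (1).

A method knows $C,L,D,\delta$. A *query* at $x\in C$ gives it the section $F(x,\cdot)$. As in [1], the method may solve convex problems built from the sections it has.

**Definition 2.** A *model* on $K\subseteq C$ is a pair $(w,f)$ obtained from pairs $(y,F(y,\cdot))$, $y\in K$, by finitely many mixtures
$$\big(tw\oplus(1-t)w',\ tf+(1-t)f'\big),\qquad t\in[0,1].$$
It is an *$\eta$-certificate* for $K$ if $f\ge-\eta$ on $K$.

The function $f$ of a model is convex and is defined on all of $C$. By A3, A2 and induction, $F(y,w)\le-f(y)$ for all $y\in C$. Hence an $\eta$-certificate for $K$ satisfies

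$$F(y,w)\le\eta\quad\forall y\in K.\tag{2}$$

So it suffices to find an $\varepsilon$-certificate for $C$.

Applying A4 twice and using A3 gives $|F(y,u)-F(y',u)-F(y,y')|\le2LD^2$. Therefore Lemma 2 applies to the functions of any two models, with $\Omega=4LD^2$.

### A. Localized Two-Step Proximal Algorithm

Below, $K$ always denotes a nonempty closed convex subset of $C$. On small sets we use the method of [1], with an optional regularization.

**Algorithm 1.** Take $x_1=y_0\in K$, $\lambda=1/(8L)$ and $\mu\in[0,4L]$. Put $F_\mu(x,y)=F(x,y)+\frac\mu2\big(d^2(y,x_1)-d^2(x,x_1)\big)$. For $n\ge1$ compute

$$\begin{cases}y_n=\arg\min_{y\in K}\big(F_\mu(y_{n-1},y)+\frac1{2\lambda}d^2(y,x_n)\big),\\[2pt] x_{n+1}=\arg\min_{y\in K}\big(F_\mu(y_n,y)+\frac1{2\lambda}d^2(y,x_n)\big).\end{cases}$$

Fix the target accuracy $\varepsilon>0$ and the radius
$$r=10\delta+\sqrt{\varepsilon/L}.$$
The next procedure halves the error of a certificate. It solves equilibrium problems only on sets whose $i$-th coordinate lies in a ball of radius $r$.

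**Algorithm 2.** The input is an index $i$ and a $\Delta$-certificate $(a,f)$ for $K$. Put
$$K[p]=\{u\in K:d_i(u_i,p)\le r\},\qquad p_0=a_i,\qquad t_k=1.1^k\,r.$$
For $k=0,1,\dots$ perform the following pass.

1. Obtain a $(\Delta/9)$-certificate $(w^k,f_k)$ for $K[p_k]$. If $k=0$, also set $(w^{-1},f_{-1})=(w^0,f_0)$.
2. Apply Lemma 2 to $f_{k-1}$ and $f_k$ on $K$. If it gives $\theta$, return the corresponding mixture of the two models. Otherwise it gives $z^k\in K$ with $f_{k-1}(z^k),f_k(z^k)\le-\Delta/3$.
3. Let $p_{k+1}$ be the point of $[a_i,z^k_i]$ at distance $t_{k+1}$ from $a_i$.

The full method treats the factors one at a time.

**Algorithm 3.** The procedure $\mathrm{Solve}(K,j,\eta)$ returns an $\eta$-certificate for $K$. If $j=0$, it runs Algorithm 1 as specified in Lemma 3 below. If $j\ge1$, it does the following.

1. Take $y\in K$, and minimize $F(y,\cdot)$ on $K$ to accuracy $2LD^2$, obtaining $y'$. By A4, the pair $(y',F(y',\cdot))$ is a $4LD^2$-certificate for $K$.
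2. Let $m\ge0$ be the least integer with $2^m\eta\ge4LD^2$. For $\Delta=2^m\eta,\,2^{m-1}\eta,\dots,2\eta$, replace the current certificate by the output of Algorithm 2 with $i=j$. In its step 1, call $\mathrm{Solve}(K[p_k],j-1,\Delta/9)$.

The method is $\mathrm{Solve}(C,N,\varepsilon)$.

### B. The Complexity of the Algorithm

We begin with Algorithm 1. Inequality (3) below is obtained as in [1, Lemma 2], except that the term $F_\mu(y_n,u)$ is kept.

**Lemma 3.** *Let $\operatorname{diam}K\le R$, where $R>0$, and let $\eta>0$.*

*(a) For $\mu=0$ and $n=\lceil4LR^2/\eta\rceil$, the equal-weight mixture of the pairs $(y_k,F(y_k,\cdot))$, $1\le k\le n$, is an $\eta$-certificate for $K$. It costs $n+1$ queries.*

*(b) Let $\eta\le4LR^2$ and $\mu=\eta/R^2$. Then the single pair $(y_n,F(y_n,\cdot))$ is an $\eta$-certificate for $K$ after $n=O\big(\frac{LR^2}\eta\log\frac{40LR^2}\eta\big)$ iterations.*

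*Proof.* The bifunction $F_\mu$ satisfies A1–A4 with the same $L$. For $u\in K$, Lemma 1 gives

$$2\lambda\big(F_\mu(y_n,x_{n+1})-F_\mu(y_n,u)\big)\le d^2(x_n,u)-d^2(x_n,x_{n+1})-(1+\lambda\mu)d^2(x_{n+1},u),$$

$$2\lambda\big(F_\mu(y_{n-1},y_n)-F_\mu(y_{n-1},x_{n+1})\big)\le d^2(x_n,x_{n+1})-d^2(x_n,y_n)-d^2(y_n,x_{n+1}).$$

By A4 and $2\lambda L=\frac14$, the sum of the left sides is at least
$$-2\lambda F_\mu(y_n,u)-\tfrac14d^2(y_{n-1},y_n)-\tfrac14d^2(y_n,x_{n+1}).$$
Put $E_n(u)=d^2(x_n,u)+\frac12d^2(x_n,y_{n-1})$. Since $d^2(y_{n-1},y_n)\le2d^2(y_{n-1},x_n)+2d^2(x_n,y_n)$ and $\lambda\mu\le\frac12$, we obtain

$$(1+\lambda\mu)E_{n+1}(u)\le E_n(u)+2\lambda F_\mu(y_n,u).\tag{3}$$

For $\mu=0$, summation gives $\sum_{k=1}^nF(y_k,u)\ge-E_1(u)/(2\lambda)\ge-4LR^2$. This proves (a).

For (b), first apply (a) and (2) to the bifunction $F_\mu$. Its gap function on $K$ has infimum zero. This function is convex and lower semicontinuous, so Lemma 1, applied on a sublevel set, gives $z\in K$ with $F_\mu(y,z)\le0$ for all $y\in K$. By (3),
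$$E_n(z)\le e_n^2,\qquad e_n=R(1+\lambda\mu)^{(1-n)/2}\le R.$$
Hence $d(x_n,x_{n+1})\le2e_n$ and $\frac12d^2(x_n,y_{n-1})\le e_n^2$. For any $u\in K$, inequality (3) now yields
$$2\lambda F_\mu(y_n,u)\ge E_{n+1}(u)-E_n(u)\ge-4Re_n-e_n^2\ge-5Re_n.$$
Thus $F(y_n,u)\ge-20LRe_n-\eta/2$. This is at least $-\eta$ once $(1+\lambda\mu)^{n-1}\ge(40LR^2/\eta)^2$. Since $\lambda\mu=\eta/(8LR^2)$, part (b) follows. ∎

The next lemma is the key step, and the only one that uses hyperbolicity. A certificate for a ball of radius $r$ turns out to be valid on a ball whose radius grows geometrically with $k$.

**Lemma 4.** *Algorithm 2 is well defined. It returns a $(\Delta/2)$-certificate for $K$ after at most $P=2+\log_{1.1}^+(D/r)$ passes.*

*Proof.* Write $\nu(u)=d_i(a_i,u_i)$. We show that if pass $k$ produces a point $z^k$, then for all $u\in K$

$$f_k(u)<-\Delta/9\ \Longrightarrow\ \nu(u)>t_k,\tag{4}$$

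$$f_k(u)\le-\Delta/3\ \Longrightarrow\ \nu(u)\ge1.2\,t_k.\tag{5}$$

First, (4) implies (5). The function $f_k$ is a convex combination of sections at points of $K$, so (2) gives $f_k(a)\le\Delta$. If $f_k(u)\le-\Delta/3$ and $5/6<s\le1$, then
$$f_k\big((1-s)a\oplus su\big)\le(1-4s/3)\Delta<-\Delta/9.$$
By (4), $s\nu(u)>t_k$. Letting $s\to5/6$ proves (5). In particular $\nu(z^k)>t_{k+1}$. So $p_{k+1}$ exists, and $K[p_{k+1}]$ contains a point of $[a,z^k]$.

We prove (4) by induction. For $k=0$ it holds because $f_0\ge-\Delta/9$ on $K[a_i]$ and $t_0=r$.

Let $k\ge1$. Both $z^{k-1}$ and $z^k$ lie in the convex set $\{f_{k-1}\le-\Delta/3\}$. By (5) for $k-1$, the segment $[z_i^{k-1},z_i^k]$ is at distance at least $1.2\,t_{k-1}$ from $a_i$. Its distance from $p_k$ is therefore at least $0.1\,t_{k-1}\ge0.1\,r>\delta$. Now $p_k$ lies on the side $[a_i,z_i^{k-1}]$ of the triangle with vertices $a_i,z_i^{k-1},z_i^k$. Hence there is $p'\in[a_i,z_i^k]$ with $d_i(p',p_k)\le\delta$.

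Take $u\in K$ with $f_k(u)<-\Delta/9$. By convexity, $f_k<-\Delta/9$ on $[z^k,u]$. So this segment misses $K[p_k]$, that is, $[z_i^k,u_i]$ misses $B(p_k,r)$. The distance of $[z_i^k,u_i]$ from $p'$ then exceeds $r-\delta\ge\delta$. In the triangle with vertices $a_i,z_i^k,u_i$ we therefore find $p''\in[a_i,u_i]$ with $d_i(p'',p')\le\delta$. Consequently
$$\nu(u)=d_i(a_i,p'')+d_i(p'',u_i)>(t_k-2\delta)+(r-2\delta)\ge t_k.$$
This proves (4).

If $z^k$ is produced, then $1.2\,t_k\le D$ by (5), which bounds the number of passes. The returned pair is a model on $K$, and its function is at least $-\Delta/2$ on $K$. ∎

We can now prove the main theorem. Put

$$\Lambda=\log\Big(2+\frac D{\delta+\sqrt{\varepsilon/L}}\Big),\qquad \ell=\log\Big(2+\frac{LD^2}\varepsilon\Big).$$

**Theorem 1.** *Let $C$ be a nonempty closed convex set of diameter at most $D$ in a product of $N$ $\delta$-hyperbolic Hadamard spaces, and let $F$ satisfy A1–A4. Then Algorithm 3 returns a point $w$ with $\operatorname{Gap}(w)\le\varepsilon$. The following bounds hold with constants $c_N$ that depend only on $N$.*

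*(i) If Algorithm 1 is run as in Lemma 3(a), the number of queries is at most*
$$c_N\,\Lambda^N\Big(\frac{L\delta^2}\varepsilon+\ell^N\Big).\tag{6}$$

*(ii) If Lemma 3(b) is used whenever it applies, then the number of queries and the total number of convex minimizations are at most $\ell$ times (6). Each objective is either one section plus squared distances, or a convex combination of at most $2^N$ sections.*

*Proof.* By Lemmas 3 and 4 and induction on $j$, each call $\mathrm{Solve}(K,j,\eta)$ returns an $\eta$-certificate for $K$. The gap bound follows from (2).

A call with accuracy $\eta$ requests only accuracies of at least $2\eta/9$. Hence every call has $\eta\ge(2/9)^N\varepsilon$, and so $m\le M$ for some $M\ge1$ with $M=O_N(\ell)$.

At level $j=0$, each coordinate has been confined to a ball of radius $r$. So Lemma 3 applies with $R=\min\{D,2\sqrt N\,r\}$. Let $Q_j(\eta)$ be the largest number of queries in a call at level $j$. In case (i),

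$$Q_0(\eta)\le2+\frac{16NLr^2}\eta,\qquad Q_j(\eta)\le2+P\sum_{s=1}^mQ_{j-1}(2^s\eta/9).$$

Since $\sum_{s\ge1}9/(2^s\eta)=9/\eta$, induction gives

$$Q_j(\eta)\le(9P)^j\,\frac{16NLr^2}\eta+2(j+1)(PM)^j.$$

Finally, $P=O(\Lambda)$ and $Lr^2/\varepsilon\le200L\delta^2/\varepsilon+2$. This proves (i).

In case (ii), a call at level $0$ returns a single section. Indeed, if $\eta>4LR^2$, then $n=1$ in Lemma 3(a). A call at level $j$ therefore returns a mixture of at most $2^j$ sections. The cost at level $0$ grows by a factor $O_N(\ell)$. There are $O_N((PM)^N)$ passes in total, and each needs $O_N(\ell)$ minimizations by Lemma 2. This proves (ii). ∎

### C. Lower Bounds

For a function $\Phi$ of two arguments, let $\operatorname{cp}(\Phi)$ be the least $c$ such that

$$|\Phi(s,t)-\Phi(s',t)-\Phi(s,t')+\Phi(s',t')|\le c\,d(s,s')\,d(t,t')$$

for all $s,s',t,t'$. Condition A1 and $\operatorname{cp}(F)\le2L$ together imply A4.

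Making a Euclidean convex function convex in hyperbolic space changes it by an amount proportional to its range. We therefore first construct a Euclidean instance whose whole range is comparable to the gap that is hard to close.

Fix $n\ge1$, and put $\sigma=1/(100n)$ and $\tau=\sigma^2$. For $s\in\mathbb R^n_+$ let
$$u_0(s)=1,\qquad u_k(s)=\min\{1,s_1,\dots,s_k\}\quad(1\le k\le n),\qquad u_{n+1}(s)=0.$$
For $s,t\in\mathbb R^n_+$ define

$$\begin{aligned}G(s,t)&=\sum_{k=0}^n\big(u_{k+1}(s)u_k(t)-u_k(s)u_{k+1}(t)\big)\\&=u_1(s)-\sum_{k=1}^n\big(u_{k-1}(s)-u_{k+1}(s)\big)u_k(t).\end{aligned}\tag{7}$$

Let $\phi(q)$ equal $0$ for $q\le0$, $q^2/(2\sigma)$ for $0\le q\le\sigma$, and $q-\sigma/2$ for $q\ge\sigma$. Put $\chi(q)=\phi(q)-q$. Both functions are $1$-Lipschitz, and $-\sigma/2\le\chi(q)\le\tau$ for $q\ge-\tau$. On the set $Z=\{s\in[-\tau,\infty)^n:|s|\le\sqrt n\}$ define

$$\Phi(s,t)=G(\phi(s),\phi(t))+2\sum_{j=1}^n\big(s_{j-1}\chi(t_j)-t_{j-1}\chi(s_j)\big),\tag{8}$$

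where $\phi$ acts coordinatewise and $s_0=t_0=1$.

**Lemma 5.** *The function $\Phi$ satisfies $\Phi(s,t)=-\Phi(t,s)$ and has the following properties on $Z\times Z$.*

*(a) $|\Phi|\le1.04$. If $s_j\ge1-\tau$ for all $j$ and $t_n=0$, then $\Phi(s,t)\ge0.94$.*

*(b) $\Phi(s,t)+\sigma|t|^2$ is convex in $t$.*

*(c) $\operatorname{cp}(\Phi)\le8$, and $\Phi$ is $11\sqrt n$-Lipschitz in each argument.*

*(d) If $s_l=0$ for all $l\ge j$, then $\Phi(s,t)$ does not depend on $t_{j+1},\dots,t_n$.*

*Proof.* Skew-symmetry and (d) are read off from (7) and (8).

(a) Let $U_s,U_t$ be independent random variables in $\{0,\dots,n\}$ with $\Pr(U_s\ge k)=u_k(s)$ and $\Pr(U_t\ge k)=u_k(t)$. Then
$$G(s,t)=\mathbb E\big[\min\{U_s,U_t+1\}-\min\{U_s+1,U_t\}\big]=\mathbb E\operatorname{sign}(U_s-U_t).$$
So $|G|\le1$. Since $\sum_j|s_{j-1}|\le2n$ on $Z$, the last term of (8) is at most $4n\sigma=0.04$ in absolute value. Under the hypothesis of the second claim, $U_{\phi(s)}=n$ with probability at least $1-\sigma\ge0.99$, while $U_{\phi(t)}<n$ always. Hence $G(\phi(s),\phi(t))\ge0.98$.

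(b) The functions $u_k$ are concave and decrease with $k$, so $G(s,\cdot)$ is convex by (7). Raising $t_j$ by $q\ge0$ lowers $G(s,t)$ by at most
$$q\sum_{k=j}^n\big(u_{k-1}(s)-u_{k+1}(s)\big)\le2q\,u_{j-1}(s).$$
Thus $G(s,t)+2\sum_ju_{j-1}(s)t_j$ is convex in $t\in\mathbb R^n_+$ and nondecreasing in each $t_j$. It remains convex after the substitution $t\mapsto\phi(t)$. Consequently $\Phi(s,\cdot)$ is the sum of a convex function and
$$2\sum_{j=1}^n\big(s_{j-1}-u_{j-1}(\phi(s))\big)\phi(t_j).$$
The bracket is $0$ for $j=1$, and at least $-\chi(s_{j-1})\ge-\tau$ for $j\ge2$. The derivative $\phi'$ is nondecreasing and $(1/\sigma)$-Lipschitz. So adding $(\tau/\sigma)|t|^2=\sigma|t|^2$ makes the sum convex.

(c) Let $u=(u_1,\dots,u_n)$. Define the skew-symmetric matrix $A$ by $(Av)_k=v_{k+1}-v_{k-1}$, with $v_0=v_{n+1}=0$. The mixed difference of $G$ equals
$$\big\langle A(u(s)-u(s')),\,u(t)-u(t')\big\rangle.$$

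Assign to each $k$ the first index $j\in\{0,\dots,k\}$ at which $\min\{s_0,\dots,s_k\}$ is attained. The values of $k$ assigned to a given $j$ form an interval, and along a line segment the assignment changes finitely often. Hence $u(s)-u(s')$ is an average of vectors $W(s-s')$, where the columns of each matrix $W$ are indicator vectors of disjoint, possibly empty, intervals.

The image under $A$ of such an indicator has $\ell_1$-norm at most $4$. So for two such matrices, all absolute row and column sums of $W'^{\top}AW$ are at most $4$. Its operator norm is then at most $4$, which gives $\operatorname{cp}(G)\le4$. The last term of (8) adds at most $4$.

Finally, $\Phi(0,t)=-u_1(\phi(t))+2\chi(t_1)$ is $3$-Lipschitz. Hence $\Phi(s,\cdot)$ has Lipschitz constant at most $3+8|s|\le11\sqrt n$. ∎

We use the Klein model of the hyperbolic space $\mathbb H^m$ of curvature $-1$. Its points form the open unit ball of $\mathbb R^m$, and its geodesics are straight segments. Also $d(x,x')\ge|x-x'|$ and $d(0,x)=\operatorname{artanh}|x|$. Put $\omega(x)=(1-|x|^2)^{-1/2}$.

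**Lemma 6.** *Let $g\ge0$ be continuous and convex in the Euclidean sense on a convex subset of the unit ball. Then $\omega g$ is convex in $\mathbb H^m$.*

*Proof.* The point $x$ corresponds to $\omega(x)(1,x)$ on the hyperboloid. There, the midpoint of two points is their sum divided by $2c$, where $c=\cosh(d(x,x')/2)\ge1$. So the midpoint $z$ of $x$ and $x'$ satisfies
$$z=\frac{\omega(x)x+\omega(x')x'}{\omega(x)+\omega(x')},\qquad\omega(z)=\frac{\omega(x)+\omega(x')}{2c}.$$
Hence $\omega(z)g(z)\le\big(\omega(x)g(x)+\omega(x')g(x')\big)/(2c)$. Since $g\ge0$, the continuous function $\omega g$ is midpoint convex, and so it is convex. ∎

**Theorem 2.** *Let $L,D,\kappa>0$, $n\ge1$ and $m=4\cdot10^8n^6$. The $m$-dimensional hyperbolic space of curvature $-\kappa^2$ contains a compact convex set $C$ of diameter at most $D$ with the following property. For every deterministic method that makes fewer than $n$ queries, there is a continuous bifunction satisfying A1–A4 on which the output $x$ has*

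$$\operatorname{Gap}(x)\ge\frac{L\min\{D,1/\kappa\}^2}{1000\,n}.$$

*Moreover, $F(x,y)=-F(y,x)$ and $\operatorname{cp}(F)\le2L$.*

*Proof.* After rescaling the metric we may assume $\kappa=1$. Let $\rho=\min\{D,1\}/10$ and $C=\{x\in\mathbb R^m_+:|x|\le\rho\}$.

*The instances.* Let $\xi_1,\dots,\xi_n$ be orthonormal vectors such that $|\xi_j-e_{i_j}|\le\tau/\sqrt n$ for some coordinate vectors $e_{i_j}$. The indices $i_j$ are then distinct. For $x\in C$, the vector $\hat x$ with coordinates $\hat x_j=\sqrt n\langle\xi_j,x\rangle/\rho$ lies in $Z$. Put

$$\Psi(x,y)=\Phi(\hat x,\hat y)+\frac{|y|^2-|x|^2}{100\rho^2},$$

$$F(x,y)=\Gamma\big[\omega(x)\omega(y)\Psi(x,y)+2\omega(y)-2\omega(x)\big],\qquad\Gamma=\frac{L\rho^2}{5n}.$$

Both functions are skew-symmetric, so A1 and A3 hold.

The quadratic form $|y|^2/(100\rho^2)-\sigma|\hat y|^2$ is nonnegative. By Lemma 5(b), $\Psi(x,\cdot)$ is therefore convex in the Euclidean sense. On $C$ we have $|\Psi|\le1.05$ and $1\le\omega\le1.01$, so $\omega(x)\Psi(x,\cdot)+2\ge0$. Lemma 6 now gives A2.

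In the Euclidean metric, $\operatorname{cp}(\Psi)\le8n/\rho^2$, the function $\Psi$ is $(12n/\rho)$-Lipschitz in each argument, and $\omega$ is $2\rho$-Lipschitz on $C$. The product rule for differences gives
$$\operatorname{cp}(F)\le\Gamma\Big(1.01^2\cdot\frac{8n}{\rho^2}+2\cdot1.01\cdot2\rho\cdot\frac{12n}\rho+1.05\,(2\rho)^2\Big)\le\frac{10\Gamma n}{\rho^2}=2L.$$
The hyperbolic metric is larger, so this bound holds for it too, and A4 follows.

*The resisting oracle.* We may assume that the method queries $x^1,\dots,x^{n-1}$ and outputs $x^n$. We choose $\xi_j$ once $x^j$ is known. Let $\Pi$ be the orthogonal projection onto the span of $x^1,\dots,x^j,\xi_1,\dots,\xi_{j-1}$. Its trace is at most $2n$, so $|\Pi e_i|^2\le2n/m$ for some $i$. Set $i_j=i$, and let $\xi_j$ be the normalization of $e_i-\Pi e_i$. Then
$$|\xi_j-e_i|^2\le2|\Pi e_i|^2\le4n/m=\tau^2/n.$$

With these choices $\hat x^j_l=0$ for all $l\ge j$. By Lemma 5(d), the section $F(x^j,\cdot)$ is determined by $\xi_1,\dots,\xi_j$. So each answer can be given at once, and it agrees with the final bifunction.

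*The gap.* The point $x^\circ=(\rho/\sqrt n)\sum_je_{i_j}$ lies in $C$, and $\hat x^\circ_j\ge1-\tau$ for all $j$. Since $\hat x^n_n=0$, Lemma 5(a) gives $\Psi(x^\circ,x^n)\ge0.93$. Hence
$$\operatorname{Gap}(x^n)\ge F(x^\circ,x^n)\ge(0.93-0.02)\Gamma\ge\frac{L\rho^2}{10n}.\qquad∎$$

**Corollary 1.** *Let $Q$ be the least number of queries with which a deterministic method guarantees $\operatorname{Gap}\le\varepsilon$ under A1–A4. Take the worst case over closed convex sets of diameter at most $D$ in complete CAT$(-\kappa^2)$ spaces. Put $R_\kappa=\min\{D,1/\kappa\}$ and $\Lambda_\kappa=\log(2+\kappa D)$. Then, with an absolute constant $c$,*

$$\frac{LR_\kappa^2}{1000\,\varepsilon}-1\ \le\ Q\ \le\ c\,\Lambda_\kappa\Big(\frac{LR_\kappa^2}\varepsilon+\Lambda_\kappa\Big).$$

*Proof.* The lower bound is Theorem 2 with $n=Q+1$. If $\kappa D\le1$, the upper bound follows from Lemma 3(a). Otherwise apply Theorem 1 with $N=1$ and $\delta=1/\kappa$, and note that $\Lambda\le\Lambda_\kappa$ and $\ell\le3\Lambda_\kappa+L/(\kappa^2\varepsilon)$. ∎

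The convergence theorem of [1] assumes only pseudo-monotonicity: $F(x,y)\ge0$ implies $F(y,x)\le0$. Theorem 1 does not extend to this class.

**Theorem 3.** *Let $L,D>0$ and $n\ge1$. There is a finite metric tree $C$ of diameter $D$ with the following property. For every deterministic method that makes fewer than $n$ queries, there is a continuous pseudo-monotone bifunction satisfying A1, A2 and A4 for which (1) is solvable and the output $x$ has $\operatorname{Gap}(x)\ge LD^2/(16n)$.*

*Proof.* Take the complete binary tree of depth $2n$ with edges of length $e=D/(4n)$. Let $v_0,\dots,v_{2n}=z^*$ be a path from the root to a leaf, and put $v_k=z^*$ for $k>2n$. Let $g_k$ be the distance to the subtree rooted at $v_k$. It is convex and $1$-Lipschitz.

Let $e\,\pi(x)$ be the distance from the root to the projection of $x$ on the path. Write $\pi(x)=k+\theta$ with $k$ an integer and $0\le\theta<1$, and put
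$$g^x=(1-\theta)g_{k+1}+\theta g_{k+2},\qquad F(x,y)=Le\,\big(g^x(y)-g^x(x)\big).$$
This bifunction is continuous and satisfies A1 and A2. The function $g^x-g^z$ has Lipschitz constant at most $2|\pi(x)-\pi(z)|\le2d(x,z)/e$. So $\operatorname{cp}(F)\le2L$, and A4 holds. Since $F(z^*,y)=Le\,d(y,z^*)$, the point $z^*$ solves (1).

Let $x\ne z^*$ and $j>\pi(x)$. Then $g_j(x)=d(x,z^*)-d(v_j,z^*)>0$. For any $y$, the value $g_j(y)$ is either $0$ or $d(y,z^*)-d(v_j,z^*)$. Thus $d(y,z^*)\le d(x,z^*)$ implies $F(x,y)\le0$, and strict inequality implies $F(x,y)<0$. Both statements are trivial for $x=z^*$. Hence $F(x,y)\ge0$ forces $d(x,z^*)\le d(y,z^*)$, and then $F(y,x)\le0$. So $F$ is pseudo-monotone.

Let $x^1,\dots,x^{n-1}$ be the queries and $x^n$ the output. Once $x^j$ is known, choose the child $v_j$ of $v_{j-1}$ so that $[v_0,x^j]$ does not enter the edge from $v_{j-1}$ to $v_j$. Then $\pi(x^j)\le j-1$, so $F(x^j,\cdot)$ depends only on $v_0,\dots,v_j$. After $x^n$, complete the path arbitrarily. We get
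$$\operatorname{Gap}(x^n)\ge F(z^*,x^n)\ge Lne^2=\frac{LD^2}{16n}.\qquad∎$$

### D. Examples

*Trees.* In a complete metric tree $\delta=0$. Theorem 1 then gives $O\big(\log^2(2+LD^2/\varepsilon)\big)$ queries under A1–A4. No strong monotonicity is needed, and the branching of the tree is arbitrary.

*Saddle points.* Let $K_1,K_2$ be bounded closed convex subsets of two $\delta$-hyperbolic Hadamard spaces. Let $H:K_1\times K_2\to\mathbb R$ be concave and upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. Assume $\operatorname{cp}(H)\le2L$. Then
$$F\big((x,y),(x',y')\big)=H(x,y')-H(x',y)$$
satisfies A1–A4, and
$$\operatorname{Gap}(\bar x,\bar y)=\sup_xH(x,\bar y)-\inf_yH(\bar x,y).$$
Theorem 1 with $N=2$ gives $O\big(\Lambda^2(L\delta^2/\varepsilon+\ell^2)\big)$ queries.

The bifunction of Theorem 2 is itself such a saddle function on $C\times C$. One query for this saddle problem amounts to two queries of the bifunction, and the duality gap is the sum of the gaps of $\bar x$ and $\bar y$. So the lower bound also holds for saddle point problems, up to a constant factor.

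For a saddle problem, any point with duality gap at most $\eta$ gives an $\eta$-certificate. Any min-max solver can therefore replace Algorithm 1. For $\varepsilon\le LD^2$, Algorithm 3 reduces the problem to $O(\Lambda^2\ell^2)$ saddle problems on sets of diameter $O(r)$ and $O(\Lambda^2\ell^3)$ convex minimizations. All of them need accuracy no finer than a constant times $\varepsilon$.

The reduction can also be used with gradient methods. Let $H$ be $L$-smooth on Hadamard manifolds with curvature in $[-\bar\kappa^2,-\kappa^2]$, and put $\zeta=1+\bar\kappa D$. Suppose that the local problems cost $\tilde O(1+Lr^2/\varepsilon)$ gradient evaluations and the minimizations cost $\tilde O(\zeta+\sqrt{\zeta LD^2/\varepsilon})$. These are the rates reported in [13] and [11], with $\tilde O$ hiding logarithms. The total number of gradient and function evaluations is then
$$\tilde O\Big(\frac L{\kappa^2\varepsilon}+\zeta+\sqrt{\frac{\zeta LD^2}\varepsilon}\Big),$$
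compared with $\tilde O(LD^2/\varepsilon)$ in [13].

*Nash equilibria.* Let player $i$ choose $x_i$ in a bounded closed convex subset of a $\delta$-hyperbolic Hadamard space and pay $H_i(x)$. Nash equilibria solve (1) for
$$F(x,y)=\sum_{i=1}^N\big(H_i(y_i,x_{-i})-H_i(x)\big).$$
Theorem 1 applies whenever this bifunction satisfies A2–A4. One example is a game with convex lower semicontinuous private costs and pairwise zero-sum interactions, each given by a saddle function as above.

## IV. CONCLUSIONS

For monotone Lipschitz-type equilibrium problems on bounded convex sets in a $\delta$-hyperbolic Hadamard space, the two-step proximal method needs to be run only on small balls, and only polylogarithmically many times. The diameter then enters the complexity through logarithms alone. For curvature at most $-\kappa^2$, this determines the worst-case deterministic query complexity up to factors logarithmic in $\kappa D$. The improvement fails for pseudo-monotone bifunctions.

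Three questions remain open. We do not know whether the logarithms in Corollary 1 are necessary, or whether Theorem 2 holds for randomized methods. The bound (6) also grows at least exponentially with the number of factors, and a polynomial dependence on $N$ would matter for games with many players.
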